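# Certified Kendall Attribution Robustness: The Optimal ℓ₂ Radius Is r/√(log d)

Claude

*Autonomous unpublished manuscript*

## Abstract

Attributions are usually read as rankings of the input features, and attacks on them are scored by Kendall's rank correlation. Wang and Kong (2024) average the attribution over a ball of radius $r$ in $\mathbb R^d$ and study cosine similarity as a surrogate for this score. Their argument needs a bound on the attribution and a margin at the input, and it is informative only for perturbations of size $O(r/\sqrt d)$. We determine how far Kendall's correlation itself can be certified. We consider all methods that, like averaging, preserve every comparison of two features that holds throughout the ball. With a public random seed, any expected correlation $T\in(0,1)$ can be certified at $\ell_2$ radius $\Omega(r/\sqrt{\log d})$. This holds for every attribution function and every input, against an attacker who knows the seed. A smooth classifier built from an expander shows that no method has a larger order of radius. For $\ell_1$ and $\ell_\infty$ attacks the optimal radius is $\Theta(r/\log d)$. Without a seed, correlation $1/3$ cannot be guaranteed at any positive radius.

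## 1 Introduction

A user who consults an attribution mostly wants to know which features matter more than others. Small input perturbations can rearrange this order (Ghorbani et al., 2019), and the damage is commonly measured by Kendall's rank correlation. For rankings $\pi,\pi'$ of $d\ge2$ features, it is

$$\tau(\pi,\pi')=\binom d2^{-1}\sum_{i<j}\operatorname{sgn}(\pi_i-\pi_j)\operatorname{sgn}(\pi'_i-\pi'_j).$$

Thus $(1-\tau)/2$ is the fraction of discordant pairs.

Wang and Kong (2024) replace an attribution $g:\mathbb R^d\to\mathbb R^d$ by its mean $h(x)$ over the ball $\mathcal B(x;r)$. They report Kendall's correlation in their experiments, and observe that smoothing does not always improve it. Their theory concerns cosine similarity, which they adopt as a tractable substitute.

The substitute does not control the ranking. If $g(z)=\mathbf 1+z$ on $\mathcal B(0;2r)$, then $h=g$ near the origin. At the two inputs $\pm t(1,2,\dots,d)$, the cosine similarity tends to $1$ as $t\to0$, while $\tau=-1$.

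We therefore ask how large $\epsilon$ can be if a smoothed ranking $\pi_\omega$, which may use a public seed $\omega$, is to satisfy

$$\mathbb E_\omega\min_{\|\delta\|\le\epsilon}\tau\big(\pi_\omega(x),\pi_\omega(x+\delta)\big)\ge T\qquad\text{for every }g\text{ and every }x.\tag{1}$$

We make three contributions.

- We construct a smoothed ranking that satisfies (1) for $\ell_2$ perturbations of order $r/\sqrt{\log d}$, and a simpler one that reaches $r/\log d$ in every norm. Neither needs a bound on $g$, a Lipschitz constant or a gap between scores.
- We construct saliency maps showing that these radii are optimal for $\ell_2$, $\ell_1$ and $\ell_\infty$, for every fixed $T\in(0,1)$. We also show that a seed is necessary when $T\ge1/3$.
- We give a version that needs only polynomially many evaluations of $g$, at a smaller radius. It can be made to agree with $h$ on all pairs except near-ties.

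Section 2 discusses earlier work and Section 3 defines the class of methods. Section 4 states the certificates and the matching examples, and Section 5 treats computation. All proofs are in Appendix A.

## 2 Related works

### 2.1 Certified attribution vectors

Z. Wang et al. (2020) bound the Lipschitz constant of SmoothGrad, and Xia et al. (2026) certify cosine similarity for smoothed encoders. The use of cosine similarity in place of Kendall's correlation comes from Wang and Kong (2022).

For $\|g\|_2\le M$, Wang and Kong (2024) show that

$$\|h(x+\delta)-h(x)\|_2\le a:=MV_U/V_{\mathcal S}.\tag{2}$$

Here $V_{\mathcal S}$ is the volume of the ball, and $V_U$ is the volume of the symmetric difference of two such balls at distance $\epsilon$. This estimate tends to the trivial bound $2M$ when $\epsilon\sqrt d/r\to\infty$.

When $a<\|h(x)\|_2$, (2) gives cosine similarity at least $\sqrt{1-a^2/\|h(x)\|_2^2}$. Their Theorem 1 states a larger bound that is always positive. It does not hold as stated, since $g(z)=z$ on $\mathcal B(0;2r)$ gives $h(-x)=-h(x)$ for small $x$. We use only (2).

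### 2.2 Certified attribution rankings

Levine et al. (2019) and Liu et al. (2021) certify top-$k$ overlap by smoothing. Chen et al. (2024) certify pairwise comparisons from score gaps and Hessian bounds. Anani et al. (2025) certify individual pixels and abstain on the others. All of these guarantees depend on gaps at the given input.

Liang et al. (2025) obtain stability without gaps by returning a set of rankings. Caraker et al. (2026) study an impossibility caused by retraining with collinear features. We know of no earlier certificate for a single complete attribution ranking that is nontrivial for every model and input.

### 2.3 Techniques

Our random pivots and threshold follow Călinescu et al. (2005) and the reachability sketches of Cohen (1997). The Euclidean construction uses the regularization of Lasry and Lions (1986) and the Gumbel coupling analysed by Moulton and Jiang (2018). The hard example adapts the affine expanders of Margulis (1973) and Gabber and Galil (1981). It is placed in Euclidean space by the $\mathbb Z/2$-homology cover used by Arzhantseva et al. (2012). The deterministic obstruction combines a topological argument in the spirit of Baryshnikov (1993) with a calculation related to the inequality of Daniels (1950).

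## 3 Faithfully smoothed rankings

Fix a norm on $\mathbb R^d$, used both for the attack and for the closed ball $\mathcal B(x;r)$. A *ranking method* assigns a permutation $\pi_\omega(x)$ to each measurable $g$, input $x$ and seed $\omega$. We call it **$r$-faithful** if, for every seed,

$$g_i(z)<g_j(z)\ \text{ for all }z\in\mathcal B(x;r)\quad\Longrightarrow\quad\pi_\omega(x)_i<\pi_\omega(x)_j.\tag{3}$$

This is the Pareto condition of voting theory, with the points of the ball as voters. Sorting $h(x)$ satisfies it. So does sorting any weighted mean or coordinatewise median over the ball. Some such condition is needed, since a constant ranking is perfectly robust.

A method *certifies level $T$ at radius $\epsilon$* if (1) holds. The seed is drawn once, independently of $g$ and $x$, and is then used for all inputs. The minimum in (1) is inside the expectation, so the attacker may know the seed. If that minimum is not measurable, we use the inner expectation.

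## 4 Certifying Kendall's rank correlation of smoothed rankings

### 4.1 Reformulation by partial orders

Let $\prec_z$ order the features by $g(z)$, with ties broken by index. We record the robustness of each comparison by

$$\phi_{ij}(x)=\min\big\{1,\ \operatorname{dist}(x,\{z:j\prec_z i\})/r\big\},\tag{4}$$

where the distance to the empty set is infinite. Each entry is $1/r$-Lipschitz in $x$, and the hypothesis of (3) gives $\phi_{ij}(x)=1$. Moreover,

$$\phi_{ii}=1,\qquad \phi_{il}\ge\min(\phi_{ij},\phi_{jl}),\qquad \min(\phi_{ij},\phi_{ji})=0\quad(i\ne j).\tag{5}$$

The middle property holds because $l\prec_z i$ implies $j\prec_z i$ or $l\prec_z j$. We call any $\phi\in[0,1]^{d\times d}$ satisfying (5) an *order matrix*. Its positive entries define a partial order.

The task is now to round an order matrix to a ranking in a stable way. Write $[s]_0^1$ for $s$ clipped to $[0,1]$, and put

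$$a_i=\frac1d\sum_j[3\phi_{ji}]_0^1,\qquad c_{ij}=[3\phi_{ij}-1]_0^1 .$$

Fix a width $w\in(0,1]$ and an integer $1\le K\le d$. The seed consists of $U_1$ uniform on $[0,1]$, $U_2$ uniform on $[0,1/2]$, and a uniformly random ordering $j_1,\dots,j_d$ of the features, all independent. For $b\in\mathbb Z$ let

$$t_b=(b+U_1)w,\qquad \psi^b_{ij}=\min\big\{c_{ij},\ [1-(a_j-t_b)/w]_0^1\big\}.$$

The *key* of feature $i$ is the pair $(b(i),k(i))$ defined as follows.

1. The bucket $b(i)$ is the integer $b$ with $t_{b-1}<a_i\le t_b$.
2. The pivot index $k(i)$ is the least $k\le K$ with $\psi^{b(i)}_{ij_k}>U_2$. If there is none, $k(i)=K+1$.

In words, features are bucketed by how many others lie below them. Each then picks the first random pivot that lies above it, but not far above. We sort the keys lexicographically and break ties by any linear extension of the partial order.

### 4.2 Lower bounds on the rank correlation

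Taking $K=d$ gives a certificate in every norm.

**Theorem 1.** *For every norm and all $r,\epsilon>0$, there is an $r$-faithful method that certifies level*

$$T=1-48\sqrt{\epsilon(1+\log d)/r}$$

*at radius $\epsilon$.*

In the Euclidean norm the logarithm can be replaced by its square root.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $T\in(0,1)$ and all $d\ge d_0(T)$, some $r$-faithful method certifies level $T$ at $\ell_2$ radius*

$$\epsilon=c\,(1-T)^3\,\frac{r}{\sqrt{\log d}}.$$

The second method uses only about $\log^4d$ pivots, which makes the keys much more stable. The features left without a pivot have few comparisons among themselves, and we order them by monotone random scores. These scores can drift quickly with $x$. We cancel the drift by evaluating them at a nearby point $z(x)$, chosen by a proximal step on a pairwise soft maximum.

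Three features of these certificates deserve mention.

1. They are uniform in $g$ and $x$. No quantity such as $M$ or $\|h(x)\|_2$ appears.
2. Faithfulness is exact and holds for every seed. Only robustness is averaged over the seed.
3. They also control top-$k$ intersection when $k$ is proportional to $d$, because replacing $s$ of the top $k$ features creates at least $s^2$ discordant pairs.

### 4.3 Examples that match the certificates

Let $\rho_2(d)=\sqrt{\log d}$ and $\rho_1(d)=\rho_\infty(d)=\log d$.

**Theorem 3.** *For every $T\in(0,1)$ there are $C_T$ and $d_0(T)$ with the following property. Let $p\in\{1,2,\infty\}$, $d\ge d_0(T)$ and $\epsilon\ge C_T\,r/\rho_p(d)$. There is a smooth, compactly supported $f:\mathbb R^d\to[0,1]$ such that every $r$-faithful method, applied to $g=\nabla f$, has inputs $x,x'$ with*

$$\|x-x'\|_p\le\epsilon,\qquad \mathbb E_\omega\,\tau\big(\pi_\omega(x),\pi_\omega(x')\big)<T.$$

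The method may know all of $f$ and use unlimited computation. The inputs $x,x'$ do not depend on the realized seed, so keeping the seed secret does not improve the order of the radius.

The next example explains why we use a seed.

**Proposition 1.** *Let $g(z)=z$, the saliency map of $\|z\|_2^2/2$. For every $\ell_p$ norm and all $r,\epsilon>0$, every deterministic $r$-faithful method has inputs with $\|x-x'\|_p\le\epsilon$ and*

$$\tau(\pi(x),\pi(x'))\le\frac{d-2}{3d}<\frac13 .$$

### 4.4 Alternative formulations of the ranking robustness

Either the smoothing radius or the attack budget may be given in advance. The theorems settle both formulations.

**Corollary 1.** *Fix $T\in(0,1)$ and $p\in\{1,2,\infty\}$, and let $d\to\infty$.*

*(i) The supremum of the radii at which an $r$-faithful method certifies level $T$ is $\Theta_T(r/\rho_p(d))$.*

*(ii) The infimum of the smoothing radii that allow level $T$ at radius $\epsilon$ is $\Theta_T(\epsilon\rho_p(d))$.*

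*(iii) For fixed $0<\alpha<T/2$, the same orders hold if the minimum in (1) must be at least $T$ with probability at least $1-\alpha$.*

## 5 Computation by sampling

Computing the distances in (4) is a verification problem. However, the rounding of Section 4.1 accepts any order matrix, and one can be built from smoothed pairwise comparisons.

**Proposition 2.** *Consider the $\ell_2$ norm. There is an absolute constant $C$ for which the following hold.*

*(i) Some $r$-faithful method certifies level $1-C\big(\epsilon\sqrt{d\log d}/r\big)^{1/2}$ at radius $\epsilon$. Its order matrix at any input can be estimated within $O(d^{-2})$, with exponentially small failure probability, from polynomially many evaluations of $g$.*

*(ii) Suppose $\|g\|_2\le M$ and let $\alpha>0$. At a further loss of $8V_U/(\alpha V_{\mathcal S})$ in the level, the method can be made to order $i,j$ as $h(x)$ does whenever $|h_i(x)-h_j(x)|\ge\alpha M$.*

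Sampling therefore gives a margin-free Kendall certificate at radius of order $r/\sqrt{d\log d}$. This is within a factor $\sqrt{\log d}$ of the range in which (2) is informative. Estimation errors simply add to the matrix perturbation $\Delta$ in (7) below.

## 6 Conclusion

Kendall's rank correlation can be certified directly, with no assumption on the network or the input. Among methods that preserve the comparisons holding throughout a ball of radius $r$, the optimal radius has order $r/\sqrt{\log d}$ for $\ell_2$ attacks and $r/\log d$ for $\ell_1$ and $\ell_\infty$ attacks.

## 7 Limitations and broader impacts

This work is theoretical. The constants are not optimized, and the dependence on $T$ is not claimed to be sharp. We do not give an efficient algorithm at the optimal radius.

Condition (3) is weak where few comparisons are stable, and there the seed decides much of the ranking. A stable order of two features is therefore not by itself evidence that one matters more. Reporting $\phi$ with the ranking shows which comparisons the model supports.

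## Appendix A: Proofs

Notation introduced inside a proof is local to that proof.

### A.1 Proof of Theorem 1

Fix an order matrix $\phi$ and $\Delta>0$. Given the seed, call a feature *unsafe* if its key changes for some order matrix $\phi'$ with $\max_{ij}|\phi'_{ij}-\phi_{ij}|\le\Delta$.

**Lemma 1.**

*(i) If $\phi_{ii'}\ge2/3$, then $c_{ji}\le c_{ji'}$ for all $j$, and the key of $i$ is at most the key of $i'$.*

*(ii) At most $2wd+1$ features share a key $(b,k)$ with $k\le K$.*

*(iii) Each feature is unsafe with probability at most $18\Delta(1+\log K)/w$.*

*Proof.* (i) By (5), $\phi_{ji'}\ge\min(\phi_{ji},2/3)$ and $\phi_{ij}\ge\min(2/3,\phi_{i'j})$. The clipped functions defining $a$ and $c$ are constant above $2/3$. Hence $a_i\le a_{i'}$, $c_{ji}\le c_{ji'}$ and $c_{ij}\ge c_{i'j}$. Thus $b(i)\le b(i')$. If both equal $b$, then $\psi^b_{ij}\ge\psi^b_{i'j}$ for all $j$, so $k(i)\le k(i')$.

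(ii) Let $S\neq\emptyset$ be the set of these features and put $j=j_k$. Every $i\in S$ has $\psi^b_{ij}>0$, so $\phi_{ij}>1/3$ and $a_j-a_i<2w$. Choose $i\in S$ minimal in the partial order. By (5),

$$[3\phi_{lj}]_0^1\ge[3\phi_{li}]_0^1\quad\text{for every }l.$$

For $l\in S\setminus\{i\}$ the left side is $1$ and the right side is $0$. Therefore $(|S|-1)/d\le a_j-a_i<2w$.

(iii) The perturbation changes $a_i$ by at most $3\Delta$ and each $\psi^b_{ij}$ by at most $3\Delta/w$. The bucket can change only if $a_i$ is within $3\Delta$ of some $t_b$. This has probability at most $6\Delta/w$.

If the bucket is unchanged, $k(i)$ can change only if $U_2$ is within $3\Delta/w$ of a running maximum of the sequence $(\psi^{b(i)}_{ij_k})_{k\le K}$. By exchangeability, the $k$th term exceeds all earlier ones with probability at most $1/k$. The expected number of distinct running maxima is thus at most $1+\log K$. Each contributes probability at most $12\Delta/w$. ∎

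Call a pair *exposed* if it contains an unsafe feature, or if its two features share a key with $k\le K$. By Lemma 1, the expected fraction of exposed pairs is at most

$$4w+36\Delta(1+\log K)/w.\tag{6}$$

Take $K=d$. Since $\psi^{b(i)}_{ii}=1$, every feature has $k(i)\le K$. A pair that is not exposed therefore has distinct keys that cannot change, and it stays concordant. Choosing $w=\min\{1,3\sqrt{\Delta(1+\log d)}\}$ gives

$$\mathbb E\min_{\phi'}\tau\big(\pi(\phi),\pi(\phi')\big)\ge1-48\sqrt{\Delta(1+\log d)},\tag{7}$$

the bound being trivial when $w=1$. Apply this to (4) with $\Delta=\epsilon/r$. Faithfulness follows from Lemma 1(i) and the rule for breaking ties. ∎

### A.2 Proof of Theorem 2

Unmarked norms in this proof are Euclidean. We use three published results.

**(F1)** (Lasry and Lions, 1986.) For a bounded $\Lambda$-Lipschitz function $\theta$ and $t>0$, the function

$$\tilde\theta(x)=\sup_y\inf_z\Big[\theta(z)+\frac{\|z-y\|^2}{4t}-\frac{\|y-x\|^2}{2t}\Big]$$

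is $\Lambda$-Lipschitz and has a $1/t$-Lipschitz gradient.

Directly from the formula, $|\tilde\theta-\theta|\le t\Lambda^2$, and one may restrict to $\|z-y\|\le4t\Lambda$ and $\|y-x\|\le2t\Lambda$. So $\tilde\theta(x)$ is a monotone function of the restriction of $\theta$ to $\mathcal B(x;6t\Lambda)$.

**(F2)** (Dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986.) For a seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|Z\|_*/s)^2)$ balls of $\|\cdot\|_*$-radius $s$. Here $Z$ is standard Gaussian and $C$ is absolute.

**(F3)** (Boucheron et al., 2013, Theorem 6.12.) Let $X\ge0$ be a function of independent variables. Suppose there are functions $X_j$, not depending on the $j$th variable, with $0\le X-X_j\le1$ and $\sum_j(X-X_j)\le X$. Then

$$\Pr(|X-\mathbb EX|\ge s)\le2\exp\big(-s^2/(2\mathbb EX+2s/3)\big).$$

Rescale so that $r=1$, and set

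$$w=\frac{1-T}{60},\qquad L=\log d,\qquad K=\lceil L^4\rceil,\qquad m=\lfloor d/L^3\rfloor,$$

$$\Lambda=\frac6w,\qquad H=256L\Lambda^2,\qquad \epsilon=\frac{w^3}{96\sqrt L},\qquad \zeta=\epsilon\sqrt H=w^2 .$$

For large $d$ we have $K\le d$, $1\le m<d$ and $\epsilon\le1/(32\Lambda)$. All $o(1)$ terms refer to $d\to\infty$ with $T$ fixed, uniformly in $g$, $x$ and $U_1$.

**Step 1: the construction.** Fix $U_1$ and a bucket index $b$. Through (4), $c$ and $\psi^b$ are functions of the input. Let $e_j$ be the $(m+1)$st largest of $\psi^b_{j1},\dots,\psi^b_{jd}$, and put

$$\theta_{ij}=c_{ji}-e_j .$$

This function is bounded and $\Lambda$-Lipschitz. Apply (F1) with $t=1/(16\Lambda^2)$, and let $u_{ij}=16L\tilde\theta_{ij}$. Then

$$|u_{ij}-16L\theta_{ij}|\le L,\qquad\|\nabla u_{ij}\|\le16L\Lambda=\sqrt{LH},\qquad \nabla u_{ij}\text{ is }H\text{-Lipschitz}.\tag{8}$$

Define

$$\Psi(y)=\frac1{d^2}\sum_{i,i'}\log\sum_j\big(e^{u_{ij}(y)}+e^{u_{i'j}(y)}\big),$$

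and let $z(x)$ minimize $\Psi(y)+H\|y-x\|^2$. A minimizer exists because $\Psi$ is bounded and continuous. It satisfies

$$\nabla\Psi(z(x))=2H(x-z(x)),\qquad \|z(x)-x\|\le\frac1{32\Lambda}.\tag{9}$$

Add to the seed independent Gumbel variables $G_1,\dots,G_d$, with distribution function $\exp(-e^{-s})$, and put

$$Y_i(x)=\max_j\big[u_{ij}(z(x))+G_j\big].$$

Carry this out for each $b$, writing $Y^b_i$ when the bucket matters. The method sorts the triples $(b(i),k(i),Y_i^{b(i)}(x))$ lexicographically and breaks ties by $\prec_x$.

**Step 2: faithfulness.** Suppose $i\ne i'$ and $\phi_{ii'}(x)=1$. Then $\phi_{ii'}\ge2/3$ on $\mathcal B(x;1/3)$. By Lemma 1(i), $\theta_{ij}\le\theta_{i'j}$ on this ball for all $j$. By (9), the ball contains $\mathcal B(z(x);6t\Lambda)$. Hence $Y^b_i(x)\le Y^b_{i'}(x)$ for every $b$. Together with Lemma 1(i) and $i\prec_x i'$, this proves (3).

**Step 3: one perturbation, with independent noise.** Let $Y^*$ be defined like $Y$ from an independent Gumbel vector. We claim that for each fixed $x'\in\mathcal B(x;\epsilon)$,

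$$\frac1{d^2}\sum_{i,i'}\Pr\Big(Y_i(x)\le Y^*_{i'}(x),\ \ Y_i(x')\ge Y^*_{i'}(x')-12\zeta\Big)\le4\zeta.\tag{10}$$

Write $z=z(x)$, $z'=z(x')$ and $v=z'-z$. For a pair $(i,i')$, list the $2d$ functions $u_{ij},u_{i'j}$ as $(u_l)_{l\le2d}$. Let $P$ and $P'$ be their softmax distributions at $z$ and $z'$, and put

$$J_{ii'}=\sum_l(P'_l-P_l)\big(u_l(z')-u_l(z)\big)=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P).$$

Let $\bar J$ be the average of $J_{ii'}$ over all $d^2$ pairs. By (8), both $\langle\nabla u_l(z),v\rangle$ and $\langle\nabla u_l(z'),v\rangle$ are within $H\|v\|^2/2$ of $u_l(z')-u_l(z)$. With (9), this gives

$$\bar J-H\|v\|^2\le\langle\nabla\Psi(z')-\nabla\Psi(z),v\rangle=2H\langle x'-x-v,v\rangle .$$

So $0\le\bar J\le2H\epsilon\|v\|-H\|v\|^2$, and therefore

$$\|v\|\le2\epsilon,\qquad\bar J\le H\epsilon^2=\zeta^2.\tag{11}$$

The same calculation with $x'=x$ shows that $z(x)$ is unique.

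Now add the $2d$ independent Gumbel variables to the functions $u_l$. Index $l$ attains the maximum at both $z$ and $z'$ with probability

$$\Big(\sum_n\max\{P_n/P_l,\ P'_n/P'_l\}\Big)^{-1}\ge\frac{\min(P_l,P'_l)}{\sum_n\max(P_n,P'_n)}.$$

Summing over $l$ shows that the maximizer changes with probability at most $\|P-P'\|_1$. By Pinsker's inequality this is at most $\sqrt{J_{ii'}}$, whose average is at most $\zeta$.

If the event in (10) occurs and the maximizer does not change, then almost surely $Y^*_{i'}(x')-Y_i(x')\in[0,12\zeta]$. This difference is a shifted logistic variable, with density at most $1/4$. That case has probability at most $3\zeta$, which proves (10).

**Step 4: each Gumbel variable affects few features.** At the input $x$, let

$$S=S_b=\{i:\ b(i)=b,\ e_i(x)\le1/2\}.$$

For $i\in S$ we have $\psi^b_{ji}(x)=c_{ji}(x)$. So $\theta_{ij}(x)>0$ means $\psi^b_{ji}(x)>e_j(x)$. For each $j$, this holds for at most $m$ features $i\in S$.

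For every $x'\in\mathcal B(x;\epsilon)$, (9) gives $\|z(x')-x\|\le1/(16\Lambda)$. By (8),

$$|u_{ij}(z(x'))-16L\theta_{ij}(x)|\le2L .$$

Thus $u_{ii}(z(x'))\ge6L$ for $i\in S$, while $u_{ij}(z(x'))\le2L$ whenever $\theta_{ij}(x)\le0$.

Let $\mathcal E$ be the event that all $G_j$ lie in $[-L,2L]$. It fails with probability at most $1/d+de^{-d}\le2/d$. On $\mathcal E$, for all $i\in S$ and all $x'\in\mathcal B(x;\epsilon)$, only indices $j$ with $\theta_{ij}(x)>0$ can attain $Y_i(x')$.

**Step 5: a small net of perturbations.** Put $\|v\|_*=\max_{ij}|\langle\nabla u_{ij}(z(x)),v\rangle|$. By (8) and the bound on a maximum of Gaussians, $\mathbb E\|Z\|_*=O(L\sqrt H)$. By (F2), the Euclidean ball of radius $2\epsilon$ is covered by $\exp(O(L^2))$ balls of $\|\cdot\|_*$-radius $\zeta$.

By (8) and (11), the linear expansion of $u_{ij}$ at $z(x)$ has error at most $2\zeta^2\le2\zeta$ at $z(x')$. For each covering ball that contains some $z(x')-z(x)$, choose one such $x'$. This gives a set $\mathcal N\subset\mathcal B(x;\epsilon)$ of size $\exp(O(L^2))$, independent of $G$. For every $x'\in\mathcal B(x;\epsilon)$ there is $x''\in\mathcal N$ with

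$$|Y_i(x')-Y_i(x'')|\le6\zeta\quad\text{for all }i\text{ and all }G.\tag{12}$$

**Step 6: all perturbations at once.** Let $N_b(x')$ count the pairs $(i,i')\in S^2$ with $Y_i(x)\le Y_{i'}(x)$ and $Y_i(x')\ge Y_{i'}(x')$. We claim that

$$\mathbb E_G\max_{x'\in\mathcal B(x;\epsilon)}N_b(x')\le(4\zeta+o(1))\,d^2.\tag{13}$$

For $x''\in\mathcal N$, let $\mu$ be the measure on $\mathbb R^2$ with mass $1/d$ at $(Y_i(x),Y_i(x''))$ for each $i\in S$. Put $\nu=\mathbb E_G\mu$. Fix thresholds $s,s'$ and define

$$A_j=\big\{i\in S:\ \theta_{ij}(x)>0,\ \text{and}\ \big(u_{ij}(z(x))+G_j>s\ \text{or}\ u_{ij}(z(x''))+G_j>s'\big)\big\}.$$

These sets are independent, and each has size at most $m$. By Step 4, on $\mathcal E$,

$$d\,\mu\big((-\infty,s]\times(-\infty,s']\big)=|S|-\Big|\bigcup_jA_j\Big|.$$

The expectations of the two sides differ by at most $2$.

The variable $X=|\bigcup_jA_j|/m$ satisfies (F3), with $X_j$ obtained by omitting $A_j$, and $\mathbb EX\le d/m$. Put $\gamma=L^{-1/4}$. Then $|\bigcup_jA_j|$ deviates from its mean by $\gamma d$ or more with probability at most

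$$2\exp\big(-\gamma^2d/(3m)\big)\le2\exp(-L^{5/2}/3).$$

The marginals of $\nu$ are continuous. For each of them, choose $O(1/\gamma)$ thresholds, including $\pm\infty$, that cut it into pieces of mass at most $\gamma$. Take a union bound over these pairs of thresholds and over $\mathcal N$, and use monotonicity between thresholds. With probability $1-o(1)$, for every $x''\in\mathcal N$, the distribution functions of $\mu$ and $\nu$ differ uniformly by $O(\gamma)$. The two measures then differ by $O(\gamma)$ on every product of two half-lines.

Consider the set

$$Q=\{(y_1,y_2;y'_1,y'_2):\ y_1\le y'_1,\ y_2\ge y'_2-12\zeta\}.$$

Its sections in either factor are products of half-lines. Replacing one factor at a time gives $(\mu\otimes\mu)(Q)\le(\nu\otimes\nu)(Q)+O(\gamma)$. By (10), $(\nu\otimes\nu)(Q)\le4\zeta$. By (12), $N_b(x')\le d^2(\mu\otimes\mu)(Q)$ for the point $x''$ assigned to $x'$. This proves (13).

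**Step 7: counting discordant pairs.** Suppose $i\notin S_{b(i)}$. Then more than $d/L^3$ indices $j$ have $\psi^{b(i)}_{ij}(x)>1/2\ge U_2$. So $k(i)=K+1$ with probability at most $(1-L^{-3})^K\le1/d$.

Use Lemma 1 with $\Delta=\epsilon$. A pair that is discordant between $x$ and $x'$ falls under one of three cases.

- It is exposed.
- It contains a feature $i\notin S_{b(i)}$ with $k(i)=K+1$.
- Both features lie in some $S_b$ and have key $(b,K+1)$ at both inputs. The pair is then counted by $N_b(x')$.

At most $3/w$ buckets meet $[0,1]$. By (6) and (13), the expected worst-case fraction of discordant pairs is at most

$$4w+\frac{36\epsilon(1+\log K)}w+\frac2d+\frac3w\big(8\zeta+o(1)\big)=28w+o(1).$$

The expected minimum of $\tau$ is therefore at least $1-56w-o(1)$. This exceeds $T=1-60w$ for large $d$. ∎

### A.3 Proof of Theorem 3

The features will be indexed by a finite group. Faithfulness confines each ranking to Fourier modes that are small in a local coordinate frame. The frames are arranged so that no mode can carry much correlation between neighbouring inputs.

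**Step 1: expanding matrices.** Fix an integer $D>8/T^2$, and index the coordinates of $\mathbb R^3$ by $0,1,2$. For $s=1,\dots,D$ put

$$l_s=(s^2,1,s)^\top,\qquad w_s=(0,s,-1)^\top,\qquad B_s=I+Nw_sl_s^\top,$$

with the integer $N$ chosen below. Since $l_s^\top w_s=0$, we have $B_s^{-1}=I-Nw_sl_s^\top$. All these matrices preserve coordinate $0$.

Any three of the $l_s$ are linearly independent, by the Vandermonde determinant. By compactness there is $c_0>0$ such that, for every $v\ne0$, at most two values of $s$ have $|l_s^\top v|<c_0\|v\|_2$. Choose $N>2/c_0$. Then, for every $v\neq0$,

$$\|Bv\|_2>\|v\|_2\quad\text{for all but at most four of the }2D\text{ matrices }B=B_s^{\pm1}.\tag{14}$$

Let $\lambda\ge2$ bound their operator norms. These constants depend only on $T$.

**Step 2: the inputs.** Let $q=\lfloor d^{1/12}\rfloor$, and let $\Gamma$ be the group generated by the $B_s$ modulo $q$. Row $0$ of each element is $(1,0,0)$, so $|\Gamma|\le q^6$. The Cayley graph has an edge joining $A$ to $AB_s$ for each $A$ and $s$. It has no loops once $q>N$. Call its edge set $E$, so that $|E|\le D\sqrt d$.

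Let $X$ consist of the sets $z\subseteq E$ whose set of odd-degree vertices is $\{I\}\triangle\{A\}$ for some $A=A(z)\in\Gamma$. Join $z$ to the $2D$ sets obtained by toggling an edge incident to $A(z)$. This makes $X$ a $2D$-regular undirected graph, in which the neighbours of $z$ have frames $A(z)B_s^{\pm1}$.

If $A(z)\ne A(z')$, these two vertices are the only odd-degree vertices of $z\triangle z'$. They are therefore joined by a path in $z\triangle z'$. So in the Cayley graph,

$$\operatorname{dist}(A(z),A(z'))\le|z\triangle z'|.$$

Define $\iota:X\to\mathbb R^{E}$ by $\iota(z)=\epsilon\mathbf 1_z$ when $p\in\{1,2\}$. When $p=\infty$, let $\iota(z)=\epsilon(\operatorname{dist}(A(z),A'))_{A'\in\Gamma}$, padded with zeros. In each case neighbours are mapped within distance $\epsilon$.

If $\|\iota(z)-\iota(z')\|_p\le3r$, then $\operatorname{dist}(A(z),A(z'))$ is at most $(3r/\epsilon)^2$ for $p=2$, and at most $3r/\epsilon$ otherwise. Choose $C_T$ so large that this is at most $\log q/(5\log\lambda)$. Put $R=\lceil q^{1/5}\rceil$. For such $z,z'$,

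$$A(z')e_0\equiv A(z)v\pmod q\quad\text{for some }v\in\mathbb Z^3\text{ with }v_0=1,\ \|v\|_2\le R.\tag{15}$$

**Step 3: the classifier.** Write an input as $(y,y')$ with $y\in\mathbb R^E$. Split the coordinates of $y'$ into $n=q^3$ classes of equal size, indexed by $\theta\in\mathbb Z_q^3$, with fewer than $n$ coordinates left over.

For $A\in\Gamma$, let $g^A$ be the vector whose entries on class $\theta$ equal the residue of $\langle Ae_0,\theta\rangle$ in $\{0,\dots,q-1\}$. Its leftover entries are zero. Take a smooth $\chi\ge0$ that is positive on the closed $\ell_p$ ball of radius $r$ and vanishes outside the ball of radius $2r$. Put

$$f(y,y')=\operatorname{sigmoid}\Big(\sum_{z\in X}\chi(y-\iota(z))\,\langle g^{A(z)},y'\rangle\Big),\qquad x_z=(\iota(z),0).$$

Multiply $f$ by a smooth compactly supported cutoff, with values in $[0,1]$, that equals $1$ near all the balls $\mathcal B(x_z;r)$.

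On $\mathcal B(x_z;r)$, the gradient $\nabla_{y'}f$ is a nonnegative combination of vectors $g^{A(z')}$ with $z'$ as in (15), and some weight is positive. Any strict comparison shared by all these vectors is therefore forced by (3).

**Step 4: faithful rankings are almost translation invariant.** Fix a seed and one representative feature from each class. Let $F_z(\theta)\in\{1/n,\dots,1\}$ be the normalized rank of representative $\theta$ among the representatives, at input $x_z$. All $o(1)$ terms below are uniform in these choices and in $z$.

Fix $z$, write $A=A(z)$, and regard $F=F_z$ as a function of $\xi=A^\top\theta$. Let $u$ be one of

$$e_0,\qquad(R+1)e_0+e_1,\qquad(R+1)e_0+e_2 .$$

Every $v$ as in (15) has $1\le\langle v,u\rangle\le3R$. For uniform $\xi$, the residue of $\langle v,\xi\rangle$ is uniform, because $v_0=1$. Replacing $\xi$ by $\xi+u$ strictly increases this residue, except with probability at most $3R/q$. There are at most $9R^2$ such vectors $v$. By faithfulness, $F(\xi+u)>F(\xi)$ except with probability at most $27R^3/q$.

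The difference $F(\xi+u)-F(\xi)$ has mean zero, so its mean absolute value is twice the mean of its negative part. Hence

$$\mathbb E_\xi|F(\xi+u)-F(\xi)|\le54R^3/q .$$

By the triangle inequality, for $j=0,1,2$,

$$\mathbb E_\xi|F(\xi+e_j)-F(\xi)|\le54(R+2)R^3/q=o(1).\tag{16}$$

**Step 5: Fourier localization.** Expand the comparison function as

$$\sigma_z(\theta,\theta'):=\operatorname{sgn}\big(F_z(\theta)-F_z(\theta')\big)=\sum_{a,b\in\mathbb Z_q^3}c_z(a,b)\,e^{2\pi\mathrm i(\langle a,\theta\rangle+\langle b,\theta'\rangle)/q}.$$

Then $\sum|c_z(a,b)|^2\le1$, and $c_z(0,0)=0$ by antisymmetry. For any $\theta_1,\theta_2$,

$$\mathbb E_{\theta'}|\sigma_z(\theta_1,\theta')-\sigma_z(\theta_2,\theta')|^2\le4|F_z(\theta_1)-F_z(\theta_2)|.$$

Since $\langle a,\theta\rangle=\langle A^{-1}a,\xi\rangle$, Parseval's identity and (16) give

$$\sum_{a,b}|c_z(a,b)|^2\,\big|e^{2\pi\mathrm i(A^{-1}a)_j/q}-1\big|^2=o(1),\qquad j=0,1,2.\tag{17}$$

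The same holds with $b$ in place of $a$ in the exponent.

For a nonzero mode $(a,b)$, let $\beta=a$ if $a\ne0$, and $\beta=b$ otherwise. Its *height* at $z$ is the Euclidean norm of the representative of $A(z)^{-1}\beta$ in $(-q/2,q/2]^3$. Call the mode *low* at $z$ if its height is at most $q/(4\lambda)$.

If a mode is not low, some coordinate of that representative has absolute value in $[q/(7\lambda),q/2]$. The corresponding multiplier in (17) is then bounded below by a positive constant. So the modes that are not low at $z$ have total squared mass $o(1)$.

**Step 6: neighbours are almost uncorrelated.** Fix a nonzero mode that is low at $z$, with representative $v\ne0$. At a neighbour with frame $A(z)B$, the representative is $B^{-1}v$, because $\|B^{-1}v\|_2\le q/4$. By (14), the height is strictly larger at all but at most four neighbours.

Consider the edges of $X$ on which this mode is low at both ends. Direct each towards its end of smaller height, breaking ties arbitrarily. Every vertex is the tail of at most $4$ edges and the head of at most $2D$. By the Cauchy–Schwarz inequality, the sum over these edges satisfies

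$$\sum_{zz'}|c_z(a,b)|\,|c_{z'}(a,b)|\le\sqrt{8D}\sum_{z\in X}|c_z(a,b)|^2 .$$

Sum over the modes and divide by the number of edges, $D|X|$. By Step 5 and Cauchy–Schwarz, the omitted terms contribute $o(1)$ on each edge. Therefore

$$\operatorname*{avg}_{zz'}\ \mathbb E_{\theta,\theta'}[\sigma_z\sigma_{z'}]\le\sqrt{8/D}+o(1).$$

The expectation is $(1-1/n)$ times Kendall's correlation on the representatives. Averaging over the choice of representatives gives equal weight to all pairs of features in distinct classes. These form a $1-o(1)$ fraction of all pairs. Averaging also over the seed gives

$$\operatorname*{avg}_{zz'}\ \mathbb E_\omega\,\tau\big(\pi_\omega(x_z),\pi_\omega(x_{z'})\big)\le\sqrt{8/D}+o(1)<T$$

for large $d$. Some edge supplies the required inputs. ∎

### A.4 Proof of Proposition 1

For a ranking $\pi$, put

$$s_{ij}=\operatorname{sgn}(\pi_i-\pi_j),\qquad v_i=\sum_js_{ij}=2\pi_i-d-1,\qquad u_{ij}=s_{ij}-(v_i-v_j)/d .$$

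We have $\sum_iv_i=0$ and $\|v\|_2^2=d(d^2-1)/3$. Expanding the square gives

$$\sum_{i<j}u_{ij}^2=\binom d2-\frac{\|v\|_2^2}{d}=\frac{d-2}{3d}\binom d2.\tag{18}$$

Take a locally finite continuous partition of unity $(\lambda_k)$, with $\lambda_k$ supported in a ball $\mathcal B(x_k;\epsilon/2)$. Put $\bar v(x)=\sum_k\lambda_k(x)v(x_k)$.

If $\lambda_k(x)>0$, faithfulness forces $\pi(x_k)$ to agree with the order of the coordinates of $x$ on every pair whose coordinates differ by more than $2r+\epsilon$. Since $\langle v,x\rangle=\sum_{i<j}s_{ij}(x_i-x_j)$, it follows that

$$\langle\bar v(x),x\rangle\ge\sum_{i<j}|x_i-x_j|-d^2(2r+\epsilon).$$

So $\bar v$ is a continuous vector field on the hyperplane $\sum_ix_i=0$ that points outward on a large sphere. By Brouwer's theorem it vanishes at some $x$.

At that point, $\sum_k\lambda_ks(x_k)=\sum_k\lambda_ku(x_k)$. By (18) and convexity,

$$\sum_{k,l}\lambda_k\lambda_l\,\tau(\pi(x_k),\pi(x_l))=\binom d2^{-1}\sum_{i<j}\Big(\sum_k\lambda_ku_{ij}(x_k)\Big)^2\le\frac{d-2}{3d}.$$

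Some pair with $\lambda_k\lambda_l>0$ has correlation at most this value, and its two inputs are within distance $\epsilon$. ∎

### A.5 Proof of Corollary 1

Parts (i) and (ii) follow from Theorems 1–3. For (iii), certify level $1-\alpha(1-T)$ and apply Markov's inequality to $1-\min_\delta\tau$. Conversely, a method with the guarantee in (iii) certifies level $(1-\alpha)T-\alpha>0$, so Theorem 3 applies. ∎

### A.6 Proof of Proposition 2

(i) Let $Z$ be standard Gaussian in $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. Put $s_1=\sqrt{2\log d}$, $s_2=2\sqrt{\log d}$ and $\sigma=r/(\sqrt d+s_2)$. For $i\ne j$ define

$$P_{ij}(x)=\Pr(i\prec_{x+\sigma Z}j),\qquad\phi^0_{ij}=\Big[\frac{\Phi^{-1}(P_{ij})-s_1}{s_2-s_1}\Big]_0^1 .$$

If $\phi^0_{ij}>0$, the comparison fails with probability less than $1/d$. By a union bound, the positive entries contain no directed cycle. Let $\phi_{ii}=1$, and let $\phi_{ij}$ be the maximum, over directed paths from $i$ to $j$, of the smallest value of $\phi^0$ on the path. Then $\phi$ is an order matrix.

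For a measurable set $A$ that is neither null nor conull, $x\mapsto\Phi^{-1}(\Pr(x+\sigma Z\in A))$ is $1/\sigma$-Lipschitz (Salman et al., 2019, Lemma 2). For other sets the probability is constant. So a perturbation of size $\epsilon$ changes each entry of $\phi$ by at most

$$\Delta=\frac{\epsilon}{\sigma(s_2-s_1)}=O\Big(\frac\epsilon r\sqrt{\frac d{\log d}}\Big),$$

and (7) gives the stated level.

The median of $\|Z\|_2$ is at most $\sqrt d$, so Gaussian isoperimetry gives $\Pr(\|\sigma Z\|_2\le r)\ge\Phi(s_2)$. The hypothesis of (3) therefore implies $\phi_{ij}=1$, and the method is faithful.

Now replace $P_{ij}$ by empirical frequencies from $d^9$ common samples. The cycle argument still applies, so the result is again an order matrix. By Hoeffding's inequality, all frequencies are accurate within $d^{-4}$, except with probability at most $2d^2e^{-2d}$. The map $P_{ij}\mapsto\phi^0_{ij}$ is $O(d^2)$-Lipschitz, so the error in $\phi$ is $O(d^{-2})$. For large $d$ this error does not affect faithfulness, since Lemma 1(i) needs only $\phi_{ij}\ge2/3$.

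(ii) Draw a further uniform $U_3\in[0,1]$. Sort first by $\lceil h_i(x)/(\alpha M)-U_3\rceil$, and then by the ranking from (i). This preserves (3) and gives the required agreement with $h$.

By (2), the probability that some admissible perturbation changes this first entry for a given feature is at most $2V_U/(\alpha V_{\mathcal S})$. Every new discordant pair contains such a feature. So the expected fraction of discordant pairs grows by at most $4V_U/(\alpha V_{\mathcal S})$, and the level falls by at most twice that amount. ∎
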